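# When Does a Co-occurrence Matrix Reveal the Patient Records? A Sharp All-or-Nothing Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge graphs for electronic health records (EHR) are often trained on one summary: the matrix that counts how often two codes fall within $q$ positions of each other. It is shared in place of patient-level data on the premise that it hides the records. We determine when this premise holds, for every fixed $q\ge3$ and a class of latent variable models that includes the latent graphical block model. With $d$ codes, there is a sharp threshold at the total corpus length
$$T^*=\frac{e}{2q}\exp\Big(h_2-\frac hq\Big)\asymp d^{2-1/q},$$
where $h$ is the entropy of a record per code and $h_2$ is the entropy of a co-occurring pair. Below $T^*$, the matrix determines all but a vanishing fraction of the records exactly, up to reversal. Above $T^*$, an adversary who is handed two co-occurring codes of a patient cannot name a third. At $T^*$, the conditional entropy of a record jumps from $0$ to $q$ nats per code. We also give a polynomial-time reconstruction that uses only the zero pattern of the matrix and works up to a constant multiple of $T^*$.

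## 1 Introduction

Electronic health records (EHR) are a major source of data for clinical research, but patient-level records can rarely leave the institution that holds them. Much of the work on EHR embeddings and knowledge graphs therefore starts from the co-occurrence matrix, which counts over all patients how often two codes appear close together (Finlayson et al., 2014; Hong et al., 2021). Building on the discourse model of Arora et al. (2016), Lu, Jin and Cai (2023) introduced the latent graphical block model (LGBM) and estimated its graph from this matrix alone. Xu et al. (2023) developed tests for edges in a closely related model. Both papers give privacy as a main reason for using the matrix.

This reasoning has two halves. The matrix must retain the graph, and it must lose the records. The papers above study the first half, and we study the second. Aggregation alone is no guarantee: consecutive windows overlap, so the published pairs may fit together in essentially one way.

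Several lines of work are related. Abdalla et al. (2020) found empirically that clinical word embeddings leak patient information. Classical reconstruction attacks recover a secret attribute when the rest of each record is known (Dinur and Nissim, 2003; Kasiviswanathan et al., 2010). In shotgun assembly one observes whole substrings rather than pairs (Motahari et al., 2013). Khalife, Ponty and Bulteau (2024) asked how ambiguous a sliding-window co-occurrence matrix is, and proved that deciding whether one comes from a sequence is NP-hard in the worst case. The closest average-case results are those of Bresler, Guo and Polyanskiy (2024) and Bresler, Guo, Polyanskiy and Yao (2025). They found the critical exponent, with an all-or-nothing transition, for recovering a random hypergraph from the pairs it covers. There the hidden objects are unordered sets of fixed size, and listing the cliques gives almost exact recovery below the critical exponent.

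Long records behave differently. They can be cut and spliced, and their threshold is not determined by local consistency. For uniformly distributed codes, a run of $q$ codes has on average about $(eT/T^*)^q$ spurious continuations, where $T$ is the corpus length. Between $T^*/e$ and $T^*$, the number of spurious sequences is therefore expected to grow exponentially with their length. We show that, even so, essentially only the true records can be fitted together to produce the matrix.

Our contributions are as follows. First, we locate the reconstruction threshold with its exact constant and prove that it is all-or-nothing. Second, we compute the conditional entropy of the corpus, and of a single record, on both sides of it. Third, we give an efficient attack that needs no knowledge of the embeddings. Fourth, we evaluate the threshold explicitly for the LGBM.

The main tool is one entropy inequality for two corpora with the same matrix, and it yields both sides of the threshold. We compare two posterior samples, as in Bresler et al. (2025). We also use the random ordering from entropy proofs of Brégman-type bounds (Radhakrishnan, 1997; Linial and Luria, 2013). That method alone cannot prove uniqueness here, because each of its steps has nonnegative cost. Our new step is to hide a small fraction of one corpus first. This adds a known cost to every step, which can be subtracted at the end.

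Section 2 sets up the model and Section 3 describes the reconstruction procedures. Section 4 states the results and Section 5 discusses their scope. All proofs are in the appendices.

## 2 Model for the Records and Their Summary

### 2.1 Latent Variable Records

There are $n$ patients with independent and identically distributed records $X_1,\dots,X_n\in[d]^L$. The corpus $X=(X_1,\dots,X_n)$ has length $T=nL$. A generic record $w$ is generated in two layers. First, random probability vectors $\mu_1,\dots,\mu_L$ on $[d]$ are drawn from an arbitrary joint law. Given these, the codes $w_t\sim\mu_t$ are independent.

In the LGBM,
$$\mu_t(a)\propto e^{\langle V_a,c_t\rangle},\qquad c_t=z_t/\|z_t\|_2,\qquad z_{t+1}=\sqrt\alpha\,z_t+\sqrt{1-\alpha}\,\xi_{t+1}.\tag{1}$$
Here $\alpha=1-(\log d)/p^2$, and $z_1,\xi_2,\xi_3,\dots$ are independent $N(0,I_p/p)$ vectors, so the discourse is stationary. The embeddings $V_a$ are the rows of a $d\times p$ matrix $V$ with independent $N(0,\Sigma)$ columns. All patients share $V$, and we condition on it.

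A *slot* is a pair of positions $\{t,s\}$ with $0<|t-s|\le q$. It *carries* the unordered pair of codes at its ends. A record has $M=qL-q(q+1)/2$ slots. The published summary is
$$\mathcal C(a,b)=\#\{(i,t,s):0<|t-s|\le q,\ X_{it}=a,\ X_{is}=b\}.$$
Let $\pi(a,b)=\mathbb E\,\mathcal C(a,b)/(2nM)$ be the law of a co-occurring pair. With entropies in nats, define
$$h=\frac{H(w)}L,\qquad h_2=H(\pi),\qquad T^*=\frac e{2q}\exp\Big(h_2-\frac hq\Big).\tag{2}$$

### 2.2 Two Measures of Disclosure

Relabeling the patients or reversing a record does not change $\mathcal C$. The strongest possible disclosure is recovery up to these symmetries.

**Definition 2.1.** A procedure *reconstructs the corpus* if it computes from $\mathcal C$ a multiset of words whose symmetric difference with $\{X_1,\dots,X_n\}$ has size $o_P(n)$. Each word is identified with its reversal.

At the other extreme is adding a single code to a published pair.

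**Definition 2.2.** A slot of $X_1$ is chosen uniformly at random. An adversary receives $\mathcal C$ and the pair carried by this slot, and names a code outside that pair. It succeeds if this code occurs anywhere in $X_1$. The *linkage probability* is the largest success probability over all adversaries.

Adversaries may know the law of a record and have unlimited computing power.

## 3 Reconstruction of the Records

Call a word *simple* if its codes are distinct, and put $r=\lceil\log d\rceil$. Our efficient procedure, **Algorithm 1**, has two steps.

**Step I.** List all simple words of length $L$ in which every slot carries a pair with a positive count. This is done by extending such words one code at a time. Call them *candidates*.

**Step II.** The list also contains copies of true records with altered ends, and the altered ends borrow their pairs from other records. Call a slot *central* if both of its ends lie in $[r+1,L-r]$. Call two words *unrelated* if they share fewer than $L/2$ codes. Simultaneously delete every candidate that has a slot whose pair is carried by a central slot of an unrelated candidate. Output the remaining candidates, keeping one of each word and its reversal.

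For larger corpora we use the *posterior sample* $X'$, drawn from the conditional law of $X$ given $\mathcal C$ and conditionally independent of $X$. It has the same law as $X$ and the same co-occurrence matrix. Hence there is a bijection between the slots of $X'$ and those of $X$ that preserves the carried pairs. We choose one uniformly at random and call it the *matching*.

A slot of $X'$ is *loose* if no other slot of its record is matched into the same record of $X$. Let $\Phi\in[0,nM]$ be the number of loose slots. It measures how thoroughly $X'$ has rearranged the pairs of $X$.

## 4 Theoretical Properties

The analysis has three parts: an entropy inequality that controls $\Phi$, a passage from small $\Phi$ to exact recovery, and a passage from large $\Phi$ to the failure of linkage. All limits are as $d\to\infty$.

**Assumption 1.** The window $q\ge3$ is fixed, and $\log^2d\le L\le d^{o(1)}$.

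**Assumption 2.** There are $\kappa=d^{o(1)}$ and a constant $\beta$ such that, for all $t$ and $a$, we have $\mu_t(a)\le\kappa/d$ and $\mathbb E\,\mu_t(a)^4\le\beta^2/d^4$.

**Assumption 3.** The conditional entropies concentrate:
$$\frac1L\sum_t\mathbb E\,|H(\mu_t)-h|\to0,\qquad \frac1M\sum_{\text{slots }\{t,s\}}\mathbb E\,\Big|\sum_{a,b}\mu_t(a)\mu_s(b)\log\frac1{\pi(a,b)}-h_2\Big|\to0.$$

**Remark 4.1.** Assumption 2 gives $\mathbb E\,\mu_t(a)\mu_s(b)\le\beta/d^2$. Hence $\log d-h$ and $2\log d-h_2$ lie in $[0,\log\beta]$, and $T^*\asymp d^{2-1/q}$. For independent uniform codes, $\beta=1$ and $T^*=\frac e{2q}d^{2-1/q}$.

### 4.1 Entropy of the Records Given the Matrix

The following inequality is the core of the paper. Its proof is in Appendix B.

**Proposition 4.1.** Under Assumptions 1–3, if $T/T^*\to\tau\in(0,\infty)$, then
$$H(X\mid\mathcal C)\le(\log\tau)\,\mathbb E\Phi+o(T).$$

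For $\tau<1$, this forces $\Phi$ to be small, since entropy is nonnegative. For $\tau>1$, a simple lower bound on the left side forces $\Phi$ to be nearly maximal. The next theorem records the outcome, with proof in Appendix C.1.

**Theorem 4.2.** Under Assumptions 1–3, if $T/T^*\to\tau\in(0,\infty)$, then $H(X\mid\mathcal C)/T\to q\max\{\log\tau,0\}$. Moreover,
$$\Big(\frac{\mathbb E\Phi}{qT},\ \frac{H(X_1\mid\mathcal C)}L\Big)\longrightarrow\begin{cases}(0,\ 0),&\tau<1,\\ \big(1,\ q+q\log\tau\big),&\tau>1.\end{cases}$$

### 4.2 Recovery and Its Impossibility

We first give the guarantee for the efficient procedure, proved in Appendix C.2.

**Theorem 4.3.** Fix $\varepsilon>0$. Under Assumptions 1 and 2, if $T\le(1-\varepsilon)d^{2-1/q}/(2q\beta)$, then Algorithm 1 reconstructs the corpus. Its running time is at most $d^{q+2}$ with probability tending to one.

Our main theorem is proved in Appendices C.3 and C.4.

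**Theorem 4.4.** Fix $\varepsilon>0$ and let Assumptions 1–3 hold.

1. If $T\le(1-\varepsilon)T^*$, the corpus can be reconstructed from $\mathcal C$.
2. If $T\ge(1+\varepsilon)T^*$, the linkage probability tends to zero.

**Remark 4.2.** At $T^*$, the entropy of the corpus equals, up to $o(T)$, that of a symmetric table of independent Poisson counts with the same means as $\mathcal C$. So the matrix is an almost lossless encoding of the records for as long as it has room for them. For uniform codes, Algorithm 1 reaches $T^*/e$. We do not know whether a polynomial-time algorithm can close this factor.

Finally, we specialize to the LGBM. The proof is in Appendix D.

**Corollary 4.5.** In model (1), suppose that Assumption 1 holds, $\max_a\Sigma_{aa}=O(1)$, $\|\Sigma\|_2=o(d)$, $\log d=o(p)$ and $p=o(L)$. Put
$$Z_0=\sum_ae^{\Sigma_{aa}/2},\qquad \bar\sigma^2=Z_0^{-1}\sum_a\Sigma_{aa}e^{\Sigma_{aa}/2}.$$
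For $V$ in a set of probability tending to one, the conclusions of Theorems 4.2–4.4 hold, with $\beta=O(1)$ and
$$T^*=(1+o(1))\,\frac e{2q}\,Z_0^{2-1/q}\,e^{-(1-1/q)\bar\sigma^2}.$$

The conditions on $\Sigma$ and the condition $\log d=o(p)$ follow from the assumptions of Lu et al. (2023). The conditions involving $L$ are additional: their analysis treats one long sequence, whereas we treat many patients.

## 5 Implications for Electronic Health Record Data

The estimation theory of Lu et al. (2023) assumes $T=\Omega(p^5d^4\log^4d)$, which is far above $T^*$. At such corpus sizes, Theorem 4.4 supports their privacy premise in the sense of Definition 2.2. The premise fails when a small cohort is combined with a large vocabulary, and the threshold grows almost quadratically with the vocabulary. Releasing the untruncated pointwise mutual information matrix does not stop Algorithm 1, since that matrix shows which counts are zero.

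The results are asymptotic and have limits. Assumption 2 excludes very frequent codes and frequent repetition within a record. We do not treat $q\le2$ or growing windows. Near $T^*$ almost all positive counts equal one, so the attacks do not apply if small counts are suppressed. Finally, failure of linkage is weaker than differential privacy. It does not prevent someone who already holds a full record from testing whether it is in the cohort (Homer et al., 2008).

# Appendix

## A Counting Lemmas

In Appendices A–C we assume $T=O(d^{2-1/q})$; larger corpora are reduced to this case in Appendix C.4. In particular, $n\le d^{2-1/q}$ for large $d$. Positive constants $C,c$ do not depend on $d$ and may change from line to line. Put
$$\lambda(a,b)=\mathbb E\,\mathcal C(a,b)\le\bar\lambda:=\frac{2q\beta T}{d^2},\qquad \rho=d\bar\lambda^q=O(1),\qquad \Lambda=h_2-\log(2nM).$$
By Assumption 2, any $k$ given positions hold given codes with probability at most $(\kappa/d)^k$. A record fails to be simple with probability at most $L^2\kappa/d$.

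### A.1 Witnesses and Patches

Let $\Gamma_\ell$ be the graph on $[\ell]$ whose edges are the slots. A *witness* in $X$ consists of:

- a set $N\subset[L]$ and a simple word $y\in[d]^N$;
- a set $F$ of slots with both ends in $N$;
- for each slot of $F$, a *target*, which is a slot of a record of $X$ carrying the same pair.

It is *full of length $\ell$* if $N=[\ell]$ and $F$ contains all slots of $\Gamma_\ell$. "Full" alone means full of length $L$.

Group the slots of $F$ by the record containing their target. A slot alone in its group is *loose*, and $f$ denotes the number of loose slots. The targets of any larger group form a subgraph $G$ of $\Gamma_L$ without isolated vertices, called a *patch*. Since $y$ is simple, comparing codes gives a map $\varphi$ from the vertices of $G$ to $N$. It sends distinct edges to distinct slots.

A vertex of $G$ is *inner* if it has degree $2q$, and is a *boundary* vertex otherwise. If $t$ is inner, then $\varphi$ maps $[t-q,t+q]$ bijectively onto $[\varphi(t)-q,\varphi(t)+q]$. For a patch with $v(G)$ vertices and $e(G)$ edges, set
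$$\operatorname{def}(G)=q\,(v(G)-2)+1-e(G),\qquad D_0=\tfrac12(q-1)(q-2).$$
The *defect* $D$ of a witness is the sum of $\operatorname{def}(G)$ over its patches. Its *shape* is the collection of pairs $(G,\varphi)$, without the record indices. Let $U$ be the union of the images of the maps $\varphi$, and put
$$S=N\setminus U,\qquad \nu=\sum_Gv(G)-|U|.$$

**Lemma A.1.**

(a) Every patch has $\operatorname{def}(G)\ge1$ and at most $4q\operatorname{def}(G)$ boundary vertices. If $v(G)\ge q$, then $\operatorname{def}(G)\ge D_0$.

(b) We have $\nu\le4qD$, and $U$ is a union of at most $4qD$ intervals. If an end of a loose slot lies in $U$, it is the image of a boundary vertex.

(c) There are at most $L^{CD}$ shapes of defect $D$.

(d) If $\operatorname{def}(G)=D_0$ and $v(G)\ge2q+1$, then $G$ consists of all slots of an interval, and $\varphi$ is a translation or a reflection.

*Proof.* (a) The $k$th vertex of $G$ from the left has at most $\min(k-1,q)$ earlier neighbors. Hence
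$$\operatorname{def}(G)\ge\sum_{k=3}^{v(G)}(q-k+1)_+.$$
Since $v(G)\ge3$, the sum is at least $q-2\ge1$. It equals $D_0$ when $v(G)\ge q$. Also,
$$\sum_t(2q-\deg t)=2(\operatorname{def}(G)+2q-1)\le4q\operatorname{def}(G).$$

(b) An inner vertex uses all slots at its image. That image therefore has no other preimage, meets no loose slot, and has both adjacent positions in $U$. Now apply (a).

(c) Both positions adjacent to an inner vertex belong to $G$. Thus $G$ is determined by its boundary vertices and the edges at them. If $s-q$ is inner, then $\varphi(s)$ is determined by the values of $\varphi$ on $[s-2q,s-1]$. Every other vertex $s$ is within distance $q$ of a boundary vertex. So $(G,\varphi)$ is specified by $O(\operatorname{def}(G))$ elements of $[L]$.

(d) Equality in (a) forces the $k$th vertex to have exactly $\min(k-1,q)$ earlier neighbors, so $G$ consists of all slots of an interval. Its image has the same number of edges and at least $2q+1$ vertices, so the image has defect at least $D_0$. Hence $\varphi$ is injective, and the image also consists of all slots of an interval.

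It remains to find the automorphisms of $\Gamma_v$ for $v\ge2q+1$. Only $1$ and $v$ have degree $q$, so after a reflection we may assume that $1$ is fixed. Its neighbors have distinct degrees and are fixed too. Inductively, $t+q$ is the only neighbor of $t$ not yet known to be fixed, so it is fixed. ∎

### A.2 First Moment Bounds

We sometimes restrict loose slots to *admissible* targets. Admissibility may depend only on $y$, on the location of the target, and on the record containing it.

**Lemma A.2.** Fix $N$, $F$ and a shape with $j$ patches. Let $\lambda_e(y)$ bound the expected number of admissible targets of the loose slot $e$. For any $\psi:[d]^S\to[0,\infty)$,
$$\mathbb E\sum_{\text{witnesses}}\psi(y_S)\prod_{e\text{ loose}}\lambda_e(y)^{-1}\le n^j\Big(\frac{\kappa^2}d\Big)^{\nu}\sum_{x\in[d]^S}\psi(x).$$

*Proof.* Fix $y$. Different groups use different records, which are independent. Summing over the targets of a loose slot cancels its factor $\lambda_e(y)^{-1}$. Each patch contributes at most $n$ times the probability that $w_t=y_{\varphi(t)}$ for all its vertices $t$.

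Now sum over $y_U$. Summing over the code at a position with one preimage just removes that constraint. The remaining $k\le\nu$ positions have $k+\nu$ preimages in total. They contribute at most $d^k(\kappa/d)^{k+\nu}\le(\kappa^2/d)^\nu$. ∎

Take $\psi=1$ and $\lambda_e=\bar\lambda=(\rho/d)^{1/q}$. Use $|S|-\nu=|N|-\sum v(G)$, $f=|F|-\sum e(G)$ and $n\le d^{2-1/q}$, and sum over shapes. For given $N$, $F$, $D$ and $f$, we obtain
$$\mathbb E\,\#\{\text{witnesses}\}\le\rho^{f/q}\,d^{\,|N|-|F|/q-(1-o(1))D/q},\tag{3}$$
with a uniform $o(1)$. If $D\ge1$, the right side may be multiplied by $n/d^{2-1/q}$. For full witnesses of length $\ell\ge q$,
$$|N|-\frac{|F|}q=\frac{q+1}2=2-\frac1q+\frac{D_0}q.\tag{4}$$
For $\ell<q$ the left side is smaller.

Call a loose slot *marked* if the record containing its target also contains a third code of $y$. Fix $\eta\in(0,1]$ such that $\max(\rho,1)^{\eta r/q}\le d^{1/(4q)}$. A full witness is *regular* if $f\le\eta r$ and it has exactly one patch, of defect $D_0$.

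By Lemma A.1(d), the word of a regular witness copies $L-k$ consecutive codes of a record, forward or backward, where $k=f/q\le r/3$. If $f=0$, the word is that record or its reversal.

**Lemma A.3.**

(a) The expected number of full witnesses is at most $e^{CL}$. With probability at least $1-1/d$, each of them has $D\le C(1+f/r)$.

(b) With probability at least $1-1/d$, every full witness has at most $CL/r$ marked slots.

(c) The expected number of irregular full witnesses with $f\le\eta r$ is at most $nd^{-c}$. If $\rho\le1-\varepsilon$, the same holds without the restriction on $f$.

(d) Suppose the expected number of admissible targets of a slot is uniformly $o(d^{-1/q})$. Then the expected number of regular witnesses with $f>0$ and admissible targets is $o(n)$.

*Proof.* (a) Sum (3), using $\rho^{f/q}\le d^{Cf/r}$, and apply Markov's inequality.

(b) The expected number of targets that make a given slot marked is at most
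$$2nML^2(\kappa/d)^3\le\bar\lambda d^{-1/2}.\tag{5}$$
There are at most $2^M$ choices for the set of marked slots. By Lemma A.2, the expected number of full witnesses with at least $k$ marked slots is at most $e^{CL}d^{-k/2}$.

(c) Suppose $D\le D_0$. By Lemma A.1(a), either there is exactly one patch and it has defect $D_0$, or all patches have fewer than $q$ vertices. In the second case $f\ge M-O(1)$. So an irregular witness with $f\le\eta r$ has $D>D_0$.

For $D\ge D_0$, (3) and (4) give the bound
$$n\rho^{f/q}d^{-(D-D_0)/q+o(D)}.$$
Summing over $D>D_0$ and $f\le\eta r$ proves the first claim. If $\rho\le1-\varepsilon$, the sum over $D\ge D_0$ and $f>\eta r$ is also at most $nd^{-c}$. The remaining witnesses have $f\ge M-O(1)$ and contribute $d^{O(1)}e^{-cL}$.

(d) There are at most $2(k+1)^2$ regular shapes with $f=qk$. Each has $j=1$, $\nu=0$ and $|S|=k$. Lemma A.2 gives the bound $n\sum_{k\ge1}2(k+1)^2o(1)^k=o(n)$. ∎

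The matching gives every simple record $X_i'$ a full witness in $X$. Write $f_i$ and $D_i$ for its number of loose slots and its defect. Call $X_i'$ *clean* if it is simple and this witness satisfies the bounds in Lemma A.3(a) and (b). Then
$$\mathbb P(X_i'\text{ is not clean})\le d^{-1+o(1)},\qquad D_i\le\bar D:=CL/r\quad\text{for clean }X_i'.\tag{6}$$

### A.3 Uniform Equipartition

Let $P(w_S)$ be the marginal probability of the restriction of a record to $S$. Put
$$\zeta(a,b)=\log\pi(a,b)+h_2=\log\lambda(a,b)+\Lambda\le\log\beta.$$

**Lemma A.4.** Let Assumptions 1–3 hold. For a fixed $C$, let $\mathcal S$ be the family of unions of at most $CL/r$ intervals of $[L]$, including the empty set. Then $\mathbb E\sum_{\text{slots}}|\zeta(w_t,w_s)|=O(L)$, and
$$\mathbb E\max_{S\in\mathcal S}\big(-\log P(w_S)-h|S|\big)=o(L),\qquad \mathbb E\max_{S\in\mathcal S}\sum_{\text{slots }t<s,\ t\in S}\zeta(w_t,w_s)=o(L).$$

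*Proof.* The variable $d\mu_t(w_t)$ has mean at most $\beta$, and its reciprocal has mean at most $1$. Its logarithm therefore has bounded second moment. Likewise, $\zeta\le\log\beta$, and the average of $\mathbb Ee^{-\zeta}$ over slots is at most $\beta$. So $\sum_{\text{slots}}\mathbb E\zeta^2=O(L)$.

Let $\theta_t$ be either $-\log\mu_t(w_t)-h$ or the sum of $\zeta$ over the slots with left end $t$. Assumption 3 gives $\sum_t\mathbb E|\mathbb E(\theta_t\mid\mu)|=o(L)$. Given $\mu$, the centered variables $\theta_t-\mathbb E(\theta_t\mid\mu)$ are independent at distances greater than $q$.

Cut $[L]$ into blocks of length $k=\lfloor\sqrt r\rfloor$. Each $S\in\mathcal S$ consists of whole blocks and $O(kL/r)$ further positions. By Cauchy–Schwarz, the absolute block sums of the centered variables have total expectation $O(L/\sqrt k)$. The largest possible contribution of the further positions has expectation $O(L\sqrt{k/r})$. Thus
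$$\mathbb E\max_{S\in\mathcal S}\Big|\sum_{t\in S}\theta_t\Big|=o(L).$$

It remains to control $\iota_S=\log\big(\prod_{t\in S}\mu_t(w_t)/P(w_S)\big)$. We have
$$\mathbb E\,e^{\iota_S-\iota_{[L]}}=\mathbb E\,\frac{P(w_{S^c}\mid w_S)}{\prod_{t\notin S}\mu_t(w_t)}\le1.$$
By Jensen's inequality, $\mathbb E\max_S\iota_S\le\mathbb E\iota_{[L]}+\log|\mathcal S|$. The first term is $hL-\sum_t\mathbb EH(\mu_t)=o(L)$. The second is $O((L/r)\log L)=o(L)$. ∎

## B Proof of Proposition 4.1

By (2),
$$\Lambda+1=\frac hq-\log\tau+o(1).\tag{7}$$
Fix $\delta\in(0,1/2)$. Constants in $O(\cdot)$ do not depend on $\delta$, while terms $o(\cdot)$ may. Let $R\subset[n]$ contain each index with probability $1-\delta$, independently of the other indices and of everything else. Call the records $X_R$ *revealed*, and put $Y=(R,X_R)$. We bound $H(X'\mid Y)$ from both sides.

**Step 1: the lower bound.** The chain rule gives $H(X,X'\mid Y)=\delta hT+H(X\mid\mathcal C)$. Since $X'$ determines $\mathcal C$, we also have $H(X\mid X',Y)\le\delta nH(X_1\mid\mathcal C)$.

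A simple record is one of the candidates of Section 3, and every candidate has a full witness. Lemma A.3(a) therefore gives $H(X_1\mid\mathcal C)=O(L)$. Hence
$$H(X'\mid Y)\ge\delta hT+H(X\mid\mathcal C)-O(\delta T).\tag{8}$$

**Step 2: weights.** A *partial witness* is a witness with $N=[L]$, defect at most $\bar D$, and all targets in revealed records. If it has $j$ patches and $f$ loose slots, give it the weight
$$A(u)=\delta^{M-|F|}\,n^{-j}d^{\nu}\,\min\Big\{P(y_S)\prod_{\{t,s\}\text{ loose}}\lambda(y_t,y_s)^{-1},\ e^{-h|S|+\Lambda f}\Big\}.$$
Apply Lemma A.2 to the first term of the minimum. Since $\bar D\log(\kappa L)=o(L)$,
$$\mathbb E\sum_uA(u)\le(1+\delta)^M\sum_{D\le\bar D}(\kappa L)^{CD}\le e^{\delta M+o(L)}.\tag{9}$$

Let $W_i$ consist of the word $X_i'$ and those of its matched targets that lie in revealed records. A partial witness is *available at step $i$* if none of its loose targets occurs in $W_1,\dots,W_{i-1}$. If $X_i'$ is clean, then $W_i$ is a partial witness available at step $i$.

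Put $\ell=\lceil\delta^{-2}\rceil$. Call a loose slot with left end $t$ *exposed* if some position of $[L]$ within distance $\ell$ of $t$ meets fewer than $2q$ loose slots. Let $g(u)$ be the number of exposed slots of $u$. Define
$$x_i=\max\Big\{\delta,\frac{n-i+1}n\Big\},\qquad Z_i=\sum_{u\text{ available at step }i}A(u)\,x_i^{-g(u)}.$$
Then $Z_i$ is a function of $Y,W_1,\dots,W_{i-1}$.

**Step 3: the total weight.** We claim that
$$\mathbb E\log(1+Z_i)\le O\big(\delta\log\tfrac1\delta\big)L+o(L).\tag{10}$$

Each slot of $X$ is matched to a slot of one record of $X'$, which we call its *owner*. Let $k(u)$ be the number of distinct owners of the targets of the exposed slots of $u$. The joint law of all variables is invariant under relabeling the records of $X'$. Under a uniform relabeling, these owners all receive indices at least $i$ with probability at most $x_i^{k(u)}$. Hence
$$\mathbb EZ_i\le\mathbb E\sum_uA(u)\,\delta^{-(g(u)-k(u))}.\tag{11}$$
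By (9), the terms with $g-k\le\delta L$ contribute at most $\exp\{O(\delta\log\frac1\delta)L+o(L)\}$.

Consider a term with $g-k>\delta L$. Let $F'$ be the set of loose slots of $u$, and let $N'$ consist of $S$ and the ends of these slots. By Lemma A.1(b), $|N'|\le|S|+4q\bar D$. Transporting the loose targets through the matching gives a witness $u'$ in $X'$, with word $y_{N'}$ and slot set $F'$. Write $D'$ for its defect.

Exposed slots that are loose in $u'$ have distinct owners. So at least $g-k$ exposed slots lie in patches of $u'$. The left end $t$ of such a slot is within distance $\ell$ of the image of a boundary vertex of $u'$. Otherwise, moving away from $t$ one position at a time, every position within distance $\ell$ would be the image of an inner vertex. Each would then meet $2q$ slots of $F'$, contrary to the definition of an exposed slot. Thus $g-k\le4q^2(2\ell+1)D'$, which gives $D'\ge c_\delta L$ for some $c_\delta>0$.

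Given $X$, $X'$ and the matching, $u$ is determined by $F$, its shape, the record indices of its $j$ patches, and $u'$. We bound these contributions in turn.

- There are $e^{O(L)}$ choices of $F$ and shape.
- There are at most $n^j$ choices of record indices.
- The second term of the minimum, (7) and $d^{\bar D}=e^{O(L)}$ give $A(u)\le n^{-j}e^{O(L)}d^{-|S|+f/q}$.
- By (3) applied to $X'$, the expected number of possible $u'$ is at most $e^{O(L)}d^{|S|-f/q-c_\delta L/(2q)}$.

The first three bounds are deterministic, so the dependence between $X$ and $X'$ plays no role. These terms contribute at most $\delta^{-M}e^{O(L)}d^{-c_\delta L/(2q)}=o(1)$ to (11). Jensen's inequality now gives (10).

**Step 4: encoding.** Given $Y,W_1,\dots,W_{i-1}$, assign mass $A(u)x_i^{-g(u)}/(2+2Z_i)$ to each available $u$. Spread a further mass $1/2$ uniformly over the $e^{O(L\log d)}$ possible values of $W_i$. The total mass is at most one. Gibbs' inequality, (6) and (10) give
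$$\begin{aligned}H(X'\mid Y)&\le\sum_iH(W_i\mid Y,W_1,\dots,W_{i-1})\\&\le\sum_i\mathbb E\,\mathbf 1_{\rm clean}\big[-\log A(W_i)+g(W_i)\log x_i\big]+O\big(\delta\log\tfrac1\delta\big)T+o(T).\end{aligned}\tag{12}$$

Condition on the full witness of a clean record. Each of its groups is revealed independently with probability $1-\delta$. A revealed loose slot with left end $t$ fails to be exposed only if the slots $\{t',t'+1\}$, for $t\le t'<t+\ell$, are all loose and revealed. This has probability at most $(1-\delta)^\ell\le\delta$. So the conditional mean of $g(W_i)$ is at least $f_i-2\delta M$.

By exchangeability, $\mathbb E\mathbf 1_{\rm clean}f_i=\mathbb E\Phi/n+o(L)$. Also, $n^{-1}\sum_i\log x_i\to-(1-\delta)$. Therefore
$$\sum_i\mathbb E\,\mathbf 1_{\rm clean}\,g(W_i)\log x_i\le-(1-\delta)\mathbb E\Phi+O(\delta T)+o(T).\tag{13}$$

Next, use $h\le\log d$ and $|S|-\nu=L-\sum v(G)$. For $u=W_i$, these give
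$$-\log A(u)\le(M-|F|)\log\tfrac1\delta+hL-\sum_{G\text{ revealed}}\big(hv(G)-\log n\big)-\Lambda f+\Delta_i,$$
where
$$\Delta_i=\Big[-\log P(y_S)-h|S|+\sum_{\{t,s\}\text{ loose, revealed}}\zeta(y_t,y_s)\Big]_+.$$

To bound $\Delta_i$, note that $y=X_i'$ has the law of a record, and that $S\in\mathcal S$ by Lemma A.1(b). In the full witness, every slot whose left end is outside $U$ is loose. There are $O(\bar D)$ other loose slots, each with $\zeta\le\log\beta$. Omitting the unrevealed slots changes the sum by at most $\sum_{\text{unrevealed}}|\zeta|$, whose mean is $O(\delta L)$. Lemma A.4 thus gives $\mathbb E\mathbf 1_{\rm clean}\Delta_i\le O(\delta L)+o(L)$.

Average over $R$ and combine these bounds with (12) and (13). We obtain
$$H(X'\mid Y)\le\delta hT+(1-\delta)\sum_i\mathbb E\,\mathbf 1_{\rm clean}J_i+O\big(\delta\log\tfrac1\delta\big)T+o(T),\tag{14}$$
where, summing over all patches of the full witness,
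$$J_i=hL-\sum_G\big(hv(G)-\log n\big)-(\Lambda+1)f_i.$$

**Step 5: the contribution of the patches.** Insert (7) and $f_i=M-\sum_Ge(G)$:
$$J_i=f_i\log\tau+\frac{(q+1)h}2+\sum_G\Big[\log n-\Big(2-\frac1q\Big)h-\frac hq\operatorname{def}(G)\Big]+o(L).$$
Every bracket is negative, because $\log n=(2-1/q)h-\log L+O(1)$. Since $h=o(L)$, we get $J_i\le f_i\log\tau+o(L)$.

Compare (14) with (8). The terms $\delta hT$ cancel, leaving
$$H(X\mid\mathcal C)\le(\log\tau)\mathbb E\Phi+O\big(\delta\log\tfrac1\delta\big)T+o(T).$$
Let $d\to\infty$ and then $\delta\to0$. ∎

## C Proofs of the Theorems

### C.1 Proof of Theorem 4.2

A nonnegative integer variable with mean $\lambda$ has entropy at most that of a geometric variable, which is at most $\lambda(1+\lambda)-\lambda\log\lambda$. We have $\sum_{a,b}\lambda(a,b)=2nM$ and $-\sum_{a,b}\lambda(a,b)\log\lambda(a,b)=2nM\Lambda$. Summing over $a<b$ and bounding the diagonal separately gives
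$$H(\mathcal C)\le nM(\Lambda+1+\bar\lambda)+O(d)\le hT-qT\log\tau+o(T).$$
Since $H(X\mid\mathcal C)=hT-H(\mathcal C)$, Proposition 4.1 yields
$$\max\{0,\ qT\log\tau-o(T)\}\le H(X\mid\mathcal C)\le(\log\tau)\mathbb E\Phi+o(T).$$
As $0\le\Phi\le qT$, the claims about $H(X\mid\mathcal C)$ and $\mathbb E\Phi$ follow.

Let $a_m$ be the conditional entropy of one record given the matrix of a corpus of $m$ records that contains it. Adding an independent record cannot add information, so $a_m$ is nondecreasing. The chain rule gives $H(X\mid\mathcal C)=a_1+\dots+a_n$. Thus, for every $\tau>0$,
$$\frac1{T^*}\sum_{m\le\tau T^*/L}a_m\longrightarrow q\tau\max\{\log\tau,0\}.$$
By monotonicity, $a_n/L$ is squeezed between left and right difference quotients. It therefore converges to the derivative of the limit whenever $\tau\ne1$. ∎

### C.2 Proof of Theorem 4.3

Here $\rho\le1-\varepsilon$. By (3) and (4), the expected number of words of each length generated in Step I is $O(d^{(q+1)/2})$. Markov's inequality gives the bound on the running time, including the pairwise comparisons in Step II.

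*True records are kept.* With probability $1-o(1)$, the record $X_i$ is simple and all its pairs have count one, because $M\bar\lambda\to0$. Suppose such a record is deleted because of a candidate $y$. If $y$ had a regular witness, its central slots would lie in the patch. The patch would then lie in $X_i$, so $y$ and $X_i$ would not be unrelated. Hence $y$ has an irregular witness. Each such $y$ deletes at most $M$ records whose pairs all have count one. By Lemma A.3(c), the expected number deleted in this way is at most $Mnd^{-c}=o(n)$.

*False candidates are removed.* A false candidate has either an irregular witness or a regular one with $f>0$. The first kind is covered by Lemma A.3(c). One of the second kind survives only if each of its loose slots is marked, has a noncentral target, or has its target in a record that is not simple. Indeed, in any other case the record containing the target is an unrelated candidate that causes deletion.

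Declare these three kinds of target admissible. Noncentral targets have expected number $O(nr/d^2)=o(d^{-1/q})$. The other two kinds each satisfy the bound (5). Lemma A.3(d) completes the proof. ∎

### C.3 Proof of Theorem 4.4(1)

Use Algorithm 1 if $\rho\le1/2$, and output $X'$ otherwise. By Theorem 4.3 and a subsequence argument, it suffices to analyze $X'$ when $T/T^*\to\tau\in(0,1)$. In that case $\Phi=o_P(T)$ by Theorem 4.2. We must rule out rearrangements that involve few slots but alter many records.

Let $B_0$ consist of the first $r$ and the last $r$ positions of every record of $X$. Cut each record into $\lfloor L/r\rfloor$ *cells* of $r$ consecutive positions, leaving a remainder inside $B_0$.

**Lemma C.1.** There are constants $s_0,C_1,C_2>0$ such that the following holds with probability tending to one. Let $m\ge n/L^2$ be any integer with $s:=(m+2n)r/T\le s_0$, and put $\ell=\lceil C_1r/\log(1/s)\rceil$. Let $B$ be any union of $B_0$ with at most $m$ cells. Consider full witnesses of length $\ell$ that have no patches and have all targets inside $B$. Any family of them that uses pairwise disjoint sets of positions of $X$ has at most $C_2m\log(1/s)/r$ members.

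*Proof.* Let $\mu_{it}$ be the latent vectors of record $i$. By Assumption 2 and Hoeffding's inequality, with probability at least $1-d^2e^{-n/\kappa^8}\to1$,
$$\sum_i\sum_{\text{slots }t<t'}\mu_{it}(a)^2\mu_{it'}(b)^2\le CT/d^4\qquad\text{for all }a,b.$$
Condition on such latent vectors. All codes are then independent.

Fix $B$. It contains at most $qsT$ slots. By Cauchy–Schwarz, the expected number of them carrying a given pair is at most $C\sqrt s\,T/d^2\le C\sqrt s\,d^{-1/q}$. Since $\log(1/s)\le\log L=o(r)$, we have $\ell\to\infty$. The expected number of witnesses under consideration is therefore at most
$$d^{(q+1)/2}(C\sqrt s)^{q\ell-q(q+1)/2}\le1/d,$$
for small $s_0$ and large $C_1$. By independence, $k$ of them use disjoint positions with probability at most $d^{-k}$.

There are at most $(eT/(rm))^m$ choices of $B$. If $m\ge n$, then $T/(rm)\le3/s$. If $m<n$, then $T/(rm)\le L^3$ and $1/s\ge\sqrt L/6$. In both cases the number of choices is at most $e^{Cm\log(1/s)}$. For large $C_2$, the failure probability at a given $m$ is at most $e^{-m}$. Sum over $m\ge n/L^2$. ∎

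Call a clean record of $X'$ *regular* if its witness is regular, and *heavy* if $f_i>\eta r$. Let $n_1$ be the number of heavy records and $\Phi_1$ their total number of loose slots. Let $n_0$ be the number of records that are neither regular nor heavy. By (6) and Lemma A.3, with probability tending to one,
$$n_0\le nd^{-c},\qquad \sum_{i\text{ heavy}}(1+D_i)\le C\Phi_1/r.\tag{15}$$

The patch of a regular record uses more than half the slots of a record of $X$. Distinct regular records therefore have their patches in distinct records of $X$. Call the other $n_0+n_1$ records of $X$ *exceptional*. A nonexceptional record has at most $r$ slots outside its regular patch, and they lie inside $B_0$.

*The loose targets lie in few cells.* The patches of heavy records contain $n_1M-\Phi_1$ slots. There are at most $C\Phi_1/r$ such patches, so those in nonexceptional records contain at most $C\Phi_1$ slots. Hence at most $n_0M+C\Phi_1$ slots of exceptional records lie outside heavy patches.

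Call a cell of an exceptional record *active* if one of its positions is not an inner vertex of a heavy patch. An active cell either contains a boundary vertex of a heavy patch or contains no vertex of any heavy patch. In the second case it contains at least $r-1$ slots outside heavy patches. So there are at most $C(\Phi_1/r+n_0L)$ active cells. Every loose target of a heavy record lies inside the union $B$ of $B_0$ and the active cells.

*There are few heavy records.* Suppose that $\Phi_1\ge rn/L^2$. We can then apply Lemma C.1 to $B$ with $m=\lceil C\Phi_1/r\rceil$. Here $s=O(\Phi/T+r/L)=o_P(1)$, and so $\ell/r=o_P(1)$.

For a heavy record, Lemma A.1(b) shows that $|S|\ge f_i/q-4qD_i$ and that $S$ is a union of at most $4qD_i+1$ intervals. By (15), the sets $S$ of the heavy records together contain at least
$$\frac{\Phi_1}{q\ell}-\frac{C\Phi_1}r\ge\frac{\Phi_1}{2q\ell}$$
disjoint intervals of length $\ell$. Each gives a full witness of length $\ell$ with no patches and with targets inside $B$.

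Each of these witnesses uses at most $2q\ell$ positions of $X$. Each position is used by at most $2q$ of them, since the matching is a bijection. A greedy choice gives a family with disjoint positions and at least
$$c\,\Phi_1/\ell^2\ge c\,\Phi_1\log^2(1/s)/r^2$$
members. Lemma C.1 allows only $C\Phi_1\log(1/s)/r^2$, a contradiction for small $s$. Thus, with probability tending to one, $\Phi_1<rn/L^2$ and $n_1\le n/(\eta L^2)$.

*The ends are correct.* The exceptional records now contain only $(n_0+n_1)M=o(n)$ slots. So only $o(n)$ regular records have a loose target in one of them. All other regular records have their loose targets inside $B_0$.

The expected number of slots inside $B_0$ that carry a given pair is $O(nr/d^2)=o(d^{-1/q})$. By Lemma A.3(d), only $o_P(n)$ of these records have $f_i>0$. The rest equal distinct records of $X$, up to reversal. ∎

### C.4 Proof of Theorem 4.4(2)

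An adversary can simulate extra patients and add their counts to $\mathcal C$. The linkage probability is therefore nonincreasing in $n$, and we may assume $T/T^*\to1+\varepsilon$. We may also take the adversary to be a deterministic function $\chi$ of $\mathcal C$ and the pair.

Let $\mathcal E$ be the set of pairs of distinct codes with count one. The adversary's pair lies outside $\mathcal E$ with probability at most $\bar\lambda+L^2\kappa/d=o(1)$. For $\omega\in\mathcal E$, let $p_\omega$ be the probability, given $\mathcal C$, that the record carrying $\omega$ contains $\chi(\mathcal C,\omega)$. By exchangeability, the success probability is at most
$$\frac1{nM}\,\mathbb E\sum_{\omega\in\mathcal E}p_\omega+o(1).$$

Given $\mathcal C$, the corpora $X$ and $X'$ are independent and identically distributed. So $p_\omega^2$ is the conditional probability that the records carrying $\omega$ in $X$ and in $X'$ both contain $\chi(\mathcal C,\omega)$. If this happens and the record of $X'$ is clean, then its slot carrying $\omega$ is either not loose or marked. By Theorem 4.2, (6) and the definition of a clean record,
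$$\mathbb E\sum_{\omega\in\mathcal E}p_\omega^2\le(nM-\mathbb E\Phi)+CnL/r+o(T)=o(T).$$
Since $|\mathcal E|\le nM$, Cauchy–Schwarz shows that the success probability is $o(1)$, uniformly in $\chi$. ∎

## D Proof of Corollary 4.5

For $x\in\mathbb R^p$, write $Z(x)=\sum_ae^{\langle V_a,x\rangle}$ and $\mu^x(a)=e^{\langle V_a,x\rangle}/Z(x)$.

**Typical embeddings.** Since $\log d=o(p)$, Bernstein's inequality gives
$$\max_{a,b}\big|\langle V_a,V_b\rangle/p-\Sigma_{ab}\big|\to0\tag{16}$$
in probability. For a fixed unit vector $x$, we have $Vx\sim N(0,\Sigma)$. By the Gaussian Poincaré inequality, the averages over $a$ of
$$e^{\langle V_a,x\rangle},\qquad \langle V_a,x\rangle e^{\langle V_a,x\rangle},\qquad \Sigma_{aa}e^{\langle V_a,x\rangle}$$
have variance $O(\|\Sigma\|_2/d)=o(1)$. By Fubini's theorem and Markov's inequality, there is a set of $V$ of probability tending to one on which (16) holds and, in probability over $c_t$,
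$$\frac{Z(c_t)}{Z_0}\to1,\qquad \sum_a\mu_t(a)\langle V_a,c_t\rangle-\bar\sigma^2\to0,\qquad \sum_a\mu_t(a)\Sigma_{aa}-\bar\sigma^2\to0.\tag{17}$$
Fix such a $V$.

**Moments.** Let $\bar V$ be the average embedding. Jensen's inequality gives $Z(x)\ge de^{\langle\bar V,x\rangle}$, so $d\mu^x(a)\le e^{\langle V_a-\bar V,x\rangle}$. Since $c_t$ is uniform on the sphere, $\mathbb Ee^{\langle v,c_t\rangle}\le e^{\|v\|_2^2/(2p)}$. Every fixed moment of $d\mu_t(a)$ and of $d/Z(c_t)$ is therefore bounded. Moreover, with probability at least $1-d^{-10}$,
$$\max_{t,a}d\mu_t(a)\le\kappa:=e^{C\sqrt{\log d}}.\tag{18}$$

**The entropy rate.** We have $H(\mu_t)=\log Z(c_t)-\sum_a\mu_t(a)\langle V_a,c_t\rangle$. The bounds $0\le\log d-H(\mu_t)\le\log(d\|\mu_t\|_2^2)$ give uniform integrability. By (17),
$$\mathbb E\,\big|H(\mu_t)-(\log Z_0-\bar\sigma^2)\big|\to0.$$
The first part of Assumption 3, with $h=\log Z_0-\bar\sigma^2+o(1)$, follows once we show that $I(c_1,\dots,c_L;w)=o(L)$.

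Choose $k$ with $p\ll k\ll\min\{L,p^2/\log d\}$, and cut $[L]$ into blocks of length $k$. Fix $\delta\in(0,1)$. On each block, let $\hat c_t$ be the first discourse vector of the block plus one independent $N(0,\delta^2I_p/p)$ vector. The Gaussian channel bound gives
$$I(c;\hat c)\le\lceil L/k\rceil\,\frac p2\log(1+\delta^{-2})=o(L).$$

The law of $c_t-\hat c_t$ is rotation invariant. Since $k(1-\alpha)\to0$, we have $\mathbb E\|c_t-\hat c_t\|_2^2\le\delta^2+o(1)$. Thus $\mathbb E\langle V_a,c_t-\hat c_t\rangle^2\le C\delta^2+o(1)$. The moment bounds above also hold for $\hat c_t$. Bounding relative entropy by its symmetrization and using Cauchy–Schwarz gives
$$\mathbb E\,\mathrm{KL}(\mu^{c_t}\|\mu^{\hat c_t})\le\sum_a\mathbb E\big[(\mu^{c_t}(a)+\mu^{\hat c_t}(a))\,|\langle V_a,c_t-\hat c_t\rangle|\big]\le C\delta+o(1).$$
Hence
$$I(c;w)\le I(c;\hat c)+\sum_t\mathbb E\,\mathrm{KL}(\mu^{c_t}\|\mu^{\hat c_t})\le C\delta L+o(L),$$
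and $\delta$ is arbitrary.

**The pair entropy.** For $|t-s|\le q$, the variable $\langle V_b,c_s-c_t\rangle$ tends to zero in $L^2$, uniformly in $b$. Also, $\mathbb Ee^{\langle v,c_t\rangle}=e^{\|v\|_2^2/(2p)}+o(1)$ uniformly for $\|v\|_2^2=O(p)$. Together with (16), (17) and the moment bounds, this gives
$$\log\pi(a,b)=\tfrac12(\Sigma_{aa}+\Sigma_{bb})+\Sigma_{ab}-2\log Z_0+o(1),$$
uniformly in $a$ and $b$. The cross term is negligible, because
$$\mathbb E\sum_{a,b}\mu_t(a)\mu_s(b)|\Sigma_{ab}|\le\frac Cd\|\Sigma\|_F\le\frac Cd\big(\|\Sigma\|_2\operatorname{tr}\Sigma\big)^{1/2}=o(1).$$
By (17), the second part of Assumption 3 holds with $h_2=2\log Z_0-\bar\sigma^2+o(1)$. Substituting $h$ and $h_2$ into (2) gives the stated value of $T^*$.

**Truncation.** Replace all $\mu_t$ by the uniform distribution when (18) fails. The modified model satisfies Assumptions 1–3, with $h$ and $h_2$ changed by $o(1)$. When $T=O(T^*)$, the two corpora can be coupled to agree with probability at least $1-d^{-8}$. By Fano's inequality, the entropies in Theorem 4.2 then differ by $O(1)$. All conclusions therefore transfer to model (1). Larger $T$ is covered by the monotonicity in Appendix C.4. ∎
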